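# Point separation in logistic regression on partial least squares components of Hilbert space-valued variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study point separation when logistic regression is fitted on the partial least squares components of a centred Gaussian variable in a Hilbert space. Suppose that the covariance eigenvalues are proportional to $j^{-\alpha}$, up to a polynomially small relative error. We prove that the number of components at which a sample of size $n$ becomes separable is asymptotic, in probability, to $c_\alpha n^{\alpha/(\alpha+2)}(\log\log n)^{2/(\alpha+2)}$. The constant is explicit and does not depend on the regression parameter. For Brownian motion the threshold is $\sqrt{n\log\log n}$. We also show that no diverging number of components avoids separation for all Gaussian distributions.

*Keywords:* Point separation; Functional data analysis; Logistic regression; Partial least squares; Phase transition

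## 1. Introduction

The maximum-likelihood estimate in logistic regression exists only if the two classes overlap (Albert and Anderson, 1984). The number of covariates at which overlap is lost is known in several settings. For fair random labels and covariates in general position it is about $n/2$ (Cover, 1965). Candès and Sur (2020) found the exact fraction of $n$ for Gaussian covariates and logistic labels, and Tang and Ye (2020) treated elliptical covariates. Finite-sample bounds were given by Kuchelmeister (2024) and Chardon et al. (2024). For a Hilbert space-valued variable of full rank, projected on fixed subspaces of dimension $k_n$, Kazakevičiūtė and Olivo (2017) proved that the probability of separation tends to zero whenever $k_n/n\to0$. They later obtained consistency under further assumptions (Kazakevičiūtė and Olivo, 2018).

In all these results the covariates are chosen without looking at the labels. This excludes Partial Least Squares (PLS), one of the standard reductions for which Kazakevičiūtė and Olivo (2017) noted the lack of a rule for the number of components. Logistic regression on PLS components is widely used (see, e.g., Nguyen and Rocke, 2002), and separation is a recognized obstacle to it (Ding and Gentleman, 2005; Fort and Lambert-Lacroix, 2005). It has also been observed that a few PLS components can separate meaningless labels (Westerhuis et al., 2008). The theory of PLS has concentrated on error bounds and stopping rules in linear models (Blanchard and Krämer, 2010; Delaigle and Hall, 2012; Babii et al., 2024; Hucker and Reiß, 2024). To our knowledge, even the order of the number of components at which separation occurs was not known.

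This work makes two main contributions, both for centred Gaussian variables. The first is a criterion for any $k=o(n)$ components that are computed from the sample second moments and can approximate the true logit. Asymptotically, the sample becomes separable exactly when the least squares fit of the labels reaches
$$1-R^2=\frac1{2\log(n/k)}.$$
The second is the sharp threshold for PLS under power-law eigenvalues. For Brownian motion it equals $\sqrt{n\log\log n}$, with constant 1, so the rule $k_n/n\to0$ fails by a power of $n$. We complement this by showing that, without an assumption on the eigenvalues, no rule $k_n\to\infty$ is safe.

The exponent $\alpha+2$ is familiar from upper bounds on conjugate gradient iteration counts (Hanke, 1995; Babii et al., 2024). From that field we borrow the removal of large eigenvalues by polynomial factors (Axelsson and Lindskog, 1986) and the use of mixtures of equilibrium measures (Beckermann and Kuijlaars, 2001). The latter method determines the logarithm of the residual up to $o(k)$. We need it up to $o(\log\log n)$, from both sides and for a random spectrum, and most of the proof serves this purpose. All proofs are in the Appendix.

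## 2. Logistic estimate on supervised components

Let $E$ be an infinite-dimensional separable Hilbert space. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in E\times\{-1,1\}$, where
$$\mathsf P(Y=1\mid X)=p_{\theta_0}(X),\qquad p_\theta(x)=\frac1{1+\mathrm e^{-\langle\theta,x\rangle}}.$$
The parameter $\theta_0\in E$ is fixed and may be zero. We use the following assumption.

**(G)** $X$ is centred Gaussian and its covariance operator $\Sigma$ is injective.

Denote the eigenvalues of $\Sigma$ by $\lambda_1\ge\lambda_2\ge\dots>0$, and put
$$\hat\Sigma=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad \hat\Delta=\frac1n\sum_{i=1}^nY_iX_i.$$
A finite-dimensional subspace $\hat E\subset E$ is called a *moment subspace* if it is a measurable function of $(\hat\Sigma,\hat\Delta)$ and, almost surely, none of its nonzero vectors is orthogonal to all $X_i$. Fixed subspaces of dimension at most $n$, principal components and least squares forward selection give examples. Our main example is the span of the first $k$ PLS directions (Helland, 1988; Delaigle and Hall, 2012),
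$$\hat E_k=\operatorname{span}\{\hat\Delta,\hat\Sigma\hat\Delta,\dots,\hat\Sigma^{k-1}\hat\Delta\}.$$
The *PLS logistic estimate* is $\hat p=p_{\hat\theta}$, where $\hat\theta$ minimizes
$$M_n(\theta)=\frac1n\sum_{i=1}^n\log\bigl(1+\mathrm e^{-Y_i\langle\theta,X_i\rangle}\bigr)$$
over $\hat E_{k_n}$.

## 3. Separability of sample points

The sample is *separable* in $\hat E$ if some nonzero $\theta\in\hat E$ satisfies $Y_i\langle\theta,X_i\rangle\ge0$ for all $i$. It is *completely separable* if all the inequalities can be made strict. On a moment subspace, $M_n$ has a minimizer if and only if the sample is not separable, and the minimizer is then unique (Albert and Anderson, 1984).

Write $y=(Y_1,\dots,Y_n)$ and $\mathbf X\theta=(\langle\theta,X_i\rangle)_{i\le n}$, and let $|\cdot|$ be the Euclidean norm. Separability depends only on $y$ and the *score space* $V=\mathbf X\hat E\subset\mathbb R^n$. Define
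$$\rho^2=\min_{v\in V}\frac{|y-v|^2}{n}.$$
Thus $\rho^2=1-R^2$, where $R^2$ is the uncentred coefficient of determination of the labels on the components.

For $\hat E_k$ we write $V_k$ and $\rho_k$. If $G$ is any positive multiple of the Gram matrix $\mathbf X\mathbf X^*$, then $V_k=\operatorname{span}\{Gy,\dots,G^ky\}$ and
$$\rho_k^2=\min\bigl\{n^{-1}|r(G)y|^2:\ r\text{ is a polynomial},\ \deg r\le k,\ r(0)=1\bigr\}.\tag{1}$$
Let $K_n$ be the least $k$ for which the sample is separable in $\hat E_k$. Under (G) the matrix $G$ is almost surely invertible, so $K_n\le n$. The spaces $\hat E_k$ are nested. Hence the probability of separation with $k$ components is
$$q_{kn}=\mathsf P(K_n\le k).$$

**Remark 1.** Bounds for fixed subspaces count the hyperplanes spanned by the projected sample. Here the projected points change with the labels, so this count is not available.

## 4. A criterion for separability

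Consider a moment subspace $\hat E$ for each $n$. The next assumption says that the components can approximate the true logit on the sample.

**(AP)** $n^{-1/2}\operatorname{dist}(\mathbf X\theta_0,V)\to0$ in probability.

**Theorem 1.** *Suppose that (G) holds, $k_n\ge1$, $k_n/n\to0$ and $\varepsilon>0$.*

*(a) If $\dim\hat E\le k_n$, then*
$$\mathsf P\bigl(\text{the sample is separable and }2\rho^2\log(n/k_n)\ge1+\varepsilon\bigr)\to0.$$

*(b) If $\dim\hat E\ge k_n$ and (AP) holds, then*
$$\mathsf P\bigl(\text{the sample is not completely separable and }2\rho^2\log(n/k_n)\le1-\varepsilon\bigr)\to0.$$
*Without (AP), this remains true with $1/3$ in place of $1-\varepsilon$.*

**Remark 2.** The criterion involves neither $\Sigma$, nor $\theta_0$, nor the algorithm that produced the components. It is computed from a single least squares fit.

## 5. Probability that the sample is separable

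We need an assumption on the decay of the eigenvalues.

**(P)** $\lambda_j=Aj^{-\alpha}\bigl(1+O(j^{-\delta})\bigr)$ for some $A>0$, $\alpha>1$ and $\delta>0$.

Define
$$c_\alpha=\left[\frac{(\alpha+2)^2(\alpha-1)}{64}\left(\frac{\sqrt\pi}{\Gamma(\frac12+\frac1\alpha)\,\Gamma(2-\frac1\alpha)}\right)^{\alpha}\right]^{1/(\alpha+2)}$$
and
$$k_n^*=c_\alpha\,n^{\alpha/(\alpha+2)}(\log\log n)^{2/(\alpha+2)}.$$

**Theorem 2.** *If (G) and (P) hold, then $K_n/k_n^*\to1$ in probability, for every $\theta_0\in E$. That is,*
$$q_{k_nn}\to0\quad\text{if }\limsup k_n/k_n^*<1,\qquad q_{k_nn}\to1\quad\text{if }\liminf k_n/k_n^*>1.$$
*In the second case the separation is complete with probability tending to one.*

Theorem 2 follows from Theorem 1 and the following law for the training error of PLS.

**Proposition 1.** *Suppose that (G) and (P) hold, and put $t_n=(k_n/c_\alpha)^{1+\alpha/2}n^{-\alpha/2}$. If $t_n\to\infty$ and $t_n\le\log n$, then $t_n^{-1}\log\rho_{k_n}^2\to-1$ in probability.*

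Brownian motion and the Brownian bridge satisfy (P) with $\alpha=2$, and $c_2=1$.

**Corollary 2.1.** *If $X$ is a Brownian motion or a Brownian bridge in $L^2[0,1]$, then, for every $\theta_0$,*
$$\frac{K_n}{\sqrt{n\log\log n}}\to1\quad\text{in probability}.$$

Just below the threshold there is a range in which the estimate exists but is inconsistent.

**Corollary 2.2.** *Suppose that (G) and (P) hold, $k_n/n^{\alpha/(\alpha+2)}\to\infty$ and $\limsup k_n/k_n^*<1$. Then $\hat p$ exists with probability tending to one, but $\min\{\hat p(X),1-\hat p(X)\}\to0$ in probability for a new observation $X$.*

Finally, some assumption on the eigenvalues is indispensable.

**Theorem 3.** *For every sequence $k_n\to\infty$ there is a variable $X$ satisfying (G) such that $\limsup_nq_{k_nn}=1$ for every $\theta_0\in E$.*

## 6. Discussion

For fixed subspaces the single rule $k_n/n\to0$ excludes separation for all distributions of full rank. Theorem 3 shows that PLS has no such rule, and Theorem 2 gives the sharp replacement for Gaussian variables with power-law eigenvalues. To first order, the threshold is the same for informative labels as for coin tosses. Perfect separation of PLS scores is therefore not, by itself, evidence of a signal.

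The results are asymptotic, and $\log\log n$ grows slowly, so lower-order terms may matter in practice. We have not treated non-Gaussian variables, an intercept, or the variant of PLS in which the components themselves are built from logistic fits (Escabias et al., 2007). We make no claim about consistency below the range of Corollary 2.2.

## Appendix A. Proofs

We write "whp" for "with probability tending to one" and $k$ for $k_n$. The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is taken large whenever needed.

### A.1. Known results and rotation invariance

Let $Z_1,Z_2,\dots$ be independent standard normal vectors in $\mathbb R^n$, and let $Z=(Z_1,\dots,Z_p)$.

**(F1)** (Gordon, 1985; Davidson and Szarek, 2001.) Each of the following has probability at least $1-2\mathrm e^{-t^2/2}$. The $\min(n,p)$ singular values of $Z$ lie between $|\sqrt n-\sqrt p|-t$ and $\sqrt n+\sqrt p+t$. For given summable $\tau_j\ge0$,
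$$\Bigl\|\sum_j\tau_jZ_jZ_j^\top\Bigr\|^{1/2}\le(\sqrt n+t)\max_j\tau_j^{1/2}+\Bigl(\sum_j\tau_j\Bigr)^{1/2}.$$

**(F2)** (Gordon, 1988; Thrampoulidis et al., 2015.) If $S\subset\mathbb R^p$ is compact and $\zeta\in\mathbb R^p$, $\zeta'\in\mathbb R^n$ are independent standard normal vectors, then
$$\mathsf P\Bigl(\min_{|u|=1}\max_{v\in S}u^\top Zv<t\Bigr)\le2\,\mathsf P\Bigl(\max_{v\in S}\bigl(\zeta^\top v-|\zeta'||v|\bigr)\le t\Bigr).$$

**(F3)** The width of $S\subset\mathbb R^n$ is $\mathsf E\sup_{v\in S}v^\top Z_1$. It does not increase under orthogonal projection. A uniformly distributed subspace of codimension $d$ misses a given closed set of unit vectors of width at most $\sqrt d/2$ with probability at least $1-C\mathrm e^{-cd}$ (Gordon, 1988). For $1\le s\le n$, the set $\{|v|\le1,\ \|v\|_1\le\sqrt s\}$ has width at most $C\sqrt{s\log(2n/s)}$ (Plan and Vershynin, 2013).

**(F4)** (Blumer et al., 1989.) Take $n\ge\max(d,8/\epsilon)$ i.i.d. vectors in $\mathbb R^d$. The probability that some open linear half-space of probability greater than $\epsilon$ contains none of them is at most $2(2\mathrm en/d)^d2^{-\epsilon n/2}$.

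**(F5)** (Silverstein and Bai, 1995.) Suppose that $\tau_1,\dots,\tau_p\ge0$ are uniformly bounded and $n^{-1}\sum_j\delta_{\tau_j}$ converges weakly to a finite nonzero measure $\Pi$. Then the spectral distribution of $n^{-1}\sum_j\tau_jZ_jZ_j^\top$ converges in probability to a law whose Stieltjes transform $s=s(z)$ satisfies $z=-1/s+\int\tau(1+\tau s)^{-1}\,\mathrm d\Pi(\tau)$ for $\operatorname{Im}z>0$.

Write $\theta_0=\gamma\theta_1$, where $\gamma\ge0$ and $\operatorname{Var}\langle\theta_1,X\rangle=1$. Put $\xi=\mathbf X\theta_1$ and $m=\mathsf EY_1\xi_1$. Then $m^2\le2/\pi$, and $m=0$ if $\theta_0=0$. In probability,
$$|y|^2/n=1,\qquad|\xi|^2/n\to1,\qquad y^\top\xi/n\to m.\tag{2}$$

**Lemma 1.** *Given the sample, let $O$ be uniformly distributed on the orthogonal matrices that fix $\xi$, or on those that fix both $\xi$ and $y$. Then $(O\mathbf X,y)$ has the law of $(\mathbf X,y)$. In the second case $(OV,y)$ has the law of $(V,y)$ for every moment subspace.*

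*Proof.* We have $X_i=\xi_i\Sigma\theta_1+X_i'$, where the $X_i'$ are i.i.d., centred Gaussian and independent of $(\xi,y,O)$. Their joint law is invariant under orthogonal mixing of the index $i$. This proves the first claim. If $Oy=y$, then replacing $\mathbf X$ by $O\mathbf X$ changes neither $n\hat\Sigma=\mathbf X^*\mathbf X$ nor $n\hat\Delta=\mathbf X^*y$. So $\hat E$ is unchanged and $V$ becomes $OV$. ∎

### A.2. Proof of Theorem 1

Put $\ell=\log(n/k)$ and $H=\operatorname{span}\{y,\xi\}$, and take $O$ as in the second case of Lemma 1. We may replace $V$ by $OV$, which does not change $\rho$.

**(a)** The projection of $OV$ on $H^\perp$ lies in a uniformly distributed $k$-dimensional subspace of $H^\perp$. We can realize this subspace as the projection of the range of an $n\times k$ standard normal matrix $W$ that is independent of the sample. Every $v\in OV$ is then of the form $v=sy+t\xi+Ww$.

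Apply (F4) to the i.i.d. vectors $(1,Y_i\xi_i,Y_iW_i)\in\mathbb R^{k+2}$, where $W_i$ are the rows of $W$. Whp, the coefficients of every separating $v$ satisfy
$$\iint_{s+tu_1+|w|u_2<0}\frac{2\varphi(u_1)\varphi(u_2)}{1+\mathrm e^{-\gamma u_1}}\,\mathrm du_1\mathrm du_2\le C\frac{k\ell}n.$$
Here $\varphi$ is the standard normal density, and we used that $Y_1\xi_1$ has density $2\varphi(u)/(1+\mathrm e^{-\gamma u})$.

Let $\tau^2=t^2+|w|^2$. If $\tau=0$, then $y\in OV$ and $\rho=0$. Otherwise put $d=\max(s/\tau,0)$. The half-plane of integration contains an open unit disc whose centre has norm $d+1$. Hence
$$\tfrac12\exp\bigl(-(d+2)^2/2-\gamma(d+2)\bigr)\le Ck\ell/n.$$
It follows that $s>0$ and $s^2/\tau^2\ge(2-o(1))\ell$. By (F1), the matrix $(\xi,W)$ has norm at most $(1+o_P(1))\sqrt n$. Therefore
$$\rho^2\le\frac{|y-v/s|^2}{n}\le(1+o_P(1))\frac{\tau^2}{s^2}\le\frac{1+o_P(1)}{2\ell}.$$

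**(b)** We work on the event that $2\rho^2\ell$ is at most the stated bound, so that $\rho\le\ell^{-1/2}\to0$. Let $v$ be the projection of $y$ on $V$, and write
$$y-v=sy+t\xi+u\sqrt n\,\omega,\qquad\omega\in H^\perp,\quad|\omega|=1.$$
By (2), $\rho^2=(1+o_P(1))(s^2+2mst+t^2+u^2)$. Hence $|s|\le C\rho$ whp, and
$$t^2+u^2\le(1+o_P(1))\rho^2/(1-m^2),\qquad\text{where }1-m^2>1/3.$$
Under (AP) the factor $1-m^2$ can be dropped. This is clear if $\theta_0=0$. Otherwise $(y-v)^\top\xi=o_P(n\rho)$ because $y-v\perp V$, and also $(y-v)^\top y=n\rho^2$. By (2) these relations give $s,t=o_P(\rho)$. So in both versions of (b) there is a fixed $\epsilon\in(0,1/4)$ such that, whp, $2(t^2+u^2)\ell\le(1-4\epsilon)^2$.

Realize $O\omega$ as the normalized projection on $H^\perp$ of a standard normal vector $\zeta$ that is independent of the sample. Then
$$y-Ov=s'y+t'\xi+u'\zeta,\qquad(s',t',u')=(s,t,u)+o_P(\rho).$$
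Put $R_i=(\xi_i^2+\zeta_i^2)^{1/2}$ and $R_0=(1+\epsilon)\sqrt{2\ell}$. Whp, for all $i$,
$$Y_i(Ov)_i\ge1-\epsilon-(1-3\epsilon)R_i/\sqrt{2\ell}\ge\epsilon-(R_i-R_0)_+.\tag{3}$$
We have $\mathsf E(R_i-R_0)_+^2\le2\mathrm e^{-R_0^2/2}\le2(k/n)^{1+2\epsilon}$. Thus, whp, $\sum_i(R_i-R_0)_+^2\le\epsilon^2s_n$, where $s_n=k(k/n)^\epsilon$.

Suppose that no vector of $OV$ separates completely. By Gordan's theorem of the alternative, there is a unit vector $p\perp OV$ with $Y_ip_i\ge0$ for all $i$. Multiplying (3) by $|p_i|$ and summing gives $0\ge\epsilon\|p\|_1-\epsilon\sqrt{s_n}$. So $p$ belongs to
$$S=\{p:\ |p|\le1,\ \|p\|_1\le\sqrt{s_n}\}.$$
This is impossible if $s_n<1$. Along those $n$ for which $s_n\ge1$ we have $k\to\infty$, and $S$ has width $o(\sqrt k)$ by (F3). In particular, $p^\top y$, $p^\top\xi$ and $p^\top\zeta$ are $o_P(\sqrt n)$ uniformly on $S$. Let $P$ be the projection on $H'=\{y,\xi,\zeta\}^\perp$. By (2), whp $|Pp|\ge1/2$, and so $Pp/|Pp|\in2PS$.

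The space $V_0=V\cap\{y,\xi,\omega\}^\perp$ has dimension at least $k-3$. Given the sample and $\zeta$, the space $OV_0$ is uniformly distributed in $H'$. The unit vector $Pp/|Pp|$ is orthogonal to it and lies in $2PS$, a set of width $o(\sqrt k)$. By (F3), the probability that such a vector exists tends to zero. ∎

### A.3. The spectrum of the Gram matrix

Assume (G) and (P). Rescaling $X$ and $\theta_0$, we may take $A=1$. Put $a=\alpha/2$ and $\sigma_j=n^\alpha\lambda_j$. By the Karhunen–Loève expansion,
$$G:=n^{\alpha-1}\mathbf X\mathbf X^*=\frac1n\sum_{j\ge1}\sigma_jZ_jZ_j^\top.$$
Let $x_1\ge\dots\ge x_n$ be the *square roots* of the eigenvalues of $G$, and let $\phi_j$ be the unit eigenvectors. Put $w_j=y^\top\phi_j$ and $N(x)=\#\{j:x_j>x\}$. Define
$$\eta=\frac{\min(1,\delta)}{6\alpha},\qquad\beta=\int_0^\infty\frac{\mathrm dt}{t^\alpha+1}=\Gamma\Bigl(1+\frac1\alpha\Bigr)\Gamma\Bigl(1-\frac1\alpha\Bigr),$$
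and define $x_*>0$ by
$$x_*^2=\max_{s>0}\Bigl(\beta s^{1/\alpha-1}-\frac1s\Bigr)=\frac{(\beta(1-1/\alpha))^\alpha}{\alpha-1}.\tag{4}$$

**Lemma 2.**

*(i) Whp, $|N(x)-nx^{-1/a}|\le Cnx^{-1/a-4\eta}$ for all $x\in[x_*,n^{0.7a}]$.*

*(ii) Whp, $x_j-x_{j+1}\ge n^{-5-a}$ for all $j<n$, and every interval $J$ contains at most $C(n|J|+\sqrt n)$ of the numbers $x_j^2$.*

*(iii) For every $\varepsilon>0$, whp $x_n\ge x_*-\varepsilon$.*

*(iv) For every $g>x_*$ there is $c>0$ such that any fixed bounded interval $I\subset[g,\infty)$ contains, whp, at least $cn\int_Ix^{-3}\mathrm dx$ of the $x_j$.*

*(v) $\sum_{j:\,x_j\le n^{0.7a}}|w_j|^{-1/2}=O_P(n)$.*

*Proof.* (i) By the min–max principle, $x_j^2$ is at least the $j$th eigenvalue of $n^{-1}\sigma_j\sum_{i\le j}Z_iZ_i^\top$ and at most $\|n^{-1}\sum_{i\ge j}\sigma_iZ_iZ_i^\top\|$. Apply (F1) with $t=2\sqrt{\log n}$, noting that $\sum_{i\ge j}\sigma_i\le Cj\sigma_j$. Whp, for all $n^{1/4}\le j\le n$,
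$$x_j=\sqrt{\sigma_j}\,\bigl(1+O(\sqrt{j/n})\bigr)=(n/j)^a\bigl(1+O((j/n)^{4a\eta})\bigr).$$
The last step uses (P) and $1/j\le(j/n)^{1/3}$. Inverting this relation gives (i) for $x$ larger than a constant. For bounded $x$ the claim is trivial.

(ii) Let $J=[x-h,x+h]$ contain $N_J$ eigenvalues, and put $z=x+\mathrm ih$. For $j\le2n$, let $v_j=\sqrt{\sigma_j/n}\,Z_j$ and $G_j=G-v_jv_j^\top$. Let $P_j$ be the spectral projection of $G_j$ on $J$. By interlacing, its rank is at least $N_J-1$. With $f_j=v_j^\top(G_j-z)^{-1}v_j$,
$$\operatorname{Im}v_j^\top(G-z)^{-1}v_j=\operatorname{Im}\frac{f_j}{1+f_j}\le\frac1{\operatorname{Im}f_j}\le\frac{2hn}{\sigma_j|P_jZ_j|^2}.$$
We have $\sigma_{2n}\ge c$, and whp $\sum_{j\le2n}v_jv_j^\top\succeq cI$ by (F1). The sum of the left sides is then at least $cN_J/h$. Hence
$$N_J\min_{j\le2n}|P_jZ_j|^2\le Ch^2n^2.\tag{5}$$

The coordinates of $Z_j$ in an ordered eigenbasis of $G_j$ are independent standard normal variables. By a union bound, whp two properties hold for all $j\le2n$: each coordinate has modulus at least $n^{-3}$, and any $d\ge\sqrt n$ consecutive coordinates have sum of squares at least $d/2$. The second property and (5) give the bound on $N_J$. The first shows that $N_J\ge2$ forces $h\ge cn^{-4}$. Since $x_1\le Cn^a$ whp, the gap bound follows.

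(iii) Dropping the terms with $j>p=Ln$ can only decrease $x_n$. Apply (F2) with $S=\{v:\sum_{j\le p}v_j^2/\sigma_j\le1\}$. On its right side take the boundary point of $S$ with $v_j$ proportional to $\sigma_j\zeta_j/(1+s\sigma_j)$, where $s$ is the maximizer in (4). By the law of large numbers,
$$x_n\ge\frac{I_1-\sqrt{I_2}}{\sqrt{I_1-sI_2}}-o_P(1),\qquad I_i=\int_0^L\frac{\mathrm dt}{(t^\alpha+s)^i}.$$
As $L\to\infty$ we have $I_1\to\beta s^{1/\alpha-1}$, and $I_2\to s^{-2}$ by stationarity in (4). So the fraction tends to $x_*$.

(iv) Keep only the terms of $G$ with $n/L<j\le Ln$. This changes $G$ by a matrix of rank at most $n/L$ plus a matrix whose norm is whp at most $CL^{1-\alpha}$. The two spectral distributions are therefore within Lévy distance $1/L+CL^{1-\alpha}$. Apply (F5) and let $L\to\infty$. The spectral distribution of $G$ converges in probability to a probability law whose Stieltjes transform satisfies
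$$z=-1/s+\beta s^{1/\alpha-1}.\tag{6}$$
(This is a free stable law; see Bercovici and Pata, 1999.)

Let $z$ tend to a real point $x>x_*^2$. By (6), $s(z)$ cannot accumulate at $0$ or $\infty$. It cannot accumulate at a positive number, by (4). It cannot accumulate at a negative number, because the right side of (6) is not real there. So $\operatorname{Im}s(x+\mathrm ih)$ is bounded away from zero for $0<h\le1$ and $x$ in any compact subset of $(x_*^2,\infty)$.

As $x\to\infty$, (6) gives $s\sim-1/x$, uniformly in $0<h\le1$. Taking imaginary parts in (6) then yields
$$\operatorname{Im}s\ge\beta|s|^{1+1/\alpha}\sin\bigl((1-1/\alpha)\arg s\bigr)\ge cx^{-2}.$$
By Stieltjes inversion, the limit law dominates $cx^{-2}\mathrm dx$ on $[g^2,\infty)$. Taking square roots proves (iv).

(v) By the first case of Lemma 1, we may replace $w_j$ by $(O^\top y)^\top\phi_j$. Given the sample, the component of $O^\top y$ in $\xi^\perp$ is uniform on a sphere, whose radius is whp at least $c\sqrt n$ by (2). If $x_j\le n^{0.7a}$, then
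$$(\xi^\top\phi_j)^2\le\|\theta_1\|^2n^{1-\alpha}x_j^2=o(n).$$
So, whp, all these $\phi_j$ have projections on $\xi^\perp$ of norm at least $1/2$. On this event the conditional density of $(O^\top y)^\top\phi_j$ is bounded by a constant. Hence so is its conditional absolute moment of order $-1/2$. ∎

### A.4. Proof of Proposition 1

Let $\psi$ be uniform on $(0,\pi/2)$. For $0\le g<b$, let $\omega_{g,b}$ be the law of $(g^2\sin^2\psi+b^2\cos^2\psi)^{1/2}$. Its density on $(g,b)$ is
$$\frac{2u}{\pi\sqrt{(u^2-g^2)(b^2-u^2)}}.$$
Under $\omega_{g,b}$, the variable $u^2$ has the arcsine law on $[g^2,b^2]$. The classical formula for the logarithmic potential of that law gives, for all real $x$,
$$\int\log\Bigl|1-\frac{x^2}{u^2}\Bigr|\,\mathrm d\omega_{g,b}(u)\ge-\log\frac{b+g}{b-g}.\tag{7}$$

Define
$$\kappa=\frac1{\mathsf E\cos^{1/a}\psi}=\frac{\sqrt\pi\,\Gamma(1+1/\alpha)}{\Gamma(1/2+1/\alpha)},\qquad b(t)=\Bigl(\frac{\kappa n}t\Bigr)^a,\qquad\mu=\int_0^\infty\omega_{0,b(t)}\,\mathrm dt.$$
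By Fubini's theorem $\mu(x,\infty)=nx^{-1/a}$, which is the main term in Lemma 2(i). Finally, put
$$T=2\int_0^k\frac{\mathrm dt}{b(t)}=\frac{2k}{(1+a)b(k)}.$$
From (4) one checks that $c_\alpha^{1+a}=(1+a)\kappa^a/(4x_*)$, so $t_n=2x_*T$. Thus $T\to\infty$, $T=O(\log n)$ and $n^{1/3}\le k=o(n)$. We must prove that $T^{-1}\log\rho_k\to-x_*$. Throughout, we work on the events of Lemma 2.

**Upper bound.** Fix $g\in(0,x_*)$ and a positive integer $L$. Put $d=\lfloor k/(L+2)\rfloor$ and $b_l=b(ld)$. Let $Q_l(x)$ be the Chebyshev polynomial of degree $d$ in $x^2$ for the interval $[g^2,b_l^2]$, normalized by $Q_l(0)=1$. Let $Q=Q_1\cdots Q_L$. On $[g,b_L]$,
$$|Q|\le\prod_{l=1}^L2\mathrm e^{-2gd/b_l}\le2^L\exp\bigl(-gT(Ld/k)^{1+a}\bigr).\tag{8}$$

The polynomial $Q_l$ has at least $d\,\omega_{0,b_l}(x,\infty)-1$ zeros above $x$. The function $b$ is decreasing. Hence, for $x\ge b_L$, the number of zeros of $Q$ above $x$ is at least
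$$\int_d^\infty\omega_{0,b(t)}(x,\infty)\,\mathrm dt-L\ge nx^{-1/a}-d-L\ge N(x)-2d.$$
The last step uses Lemma 2(i) and, for $x>n^{0.7a}$, the bound $N(x)\le2n^{0.3}=o(k)$.

Let $z_1\ge z_2\ge\cdots$ be the positive zeros of $Q$, and put $J=N(b_L)$. The count above shows that $z_{j-2d}\ge x_j$ for $2d<j\le J$. Define
$$R(x)=Q(x)\,\frac{\prod_{j\le J}(1-x^2/x_j^2)}{\prod_{i\le J-2d}(1-x^2/z_i^2)}.$$
This is a polynomial in $x^2$ of degree at most $(L+2)d\le k$, with $R(0)=1$. It vanishes at $x_1,\dots,x_J$. The other $x_j$ lie in $[g,b_L]$ by Lemma 2(iii). On that interval $|R|\le|Q|$, because
$$0\le1-x^2/x_j^2\le1-x^2/z_{j-2d}^2\qquad(2d<j\le J)$$
and the remaining factors lie in $[0,1]$. By (1), $\rho_k$ is whp at most the right side of (8). Letting $g\uparrow x_*$ and $L\to\infty$ gives the upper bound.

**Lower bound.** Let $r$ attain the minimum in (1), and put $R(x)=r(x^2)$. We recover $R(0)=1$ by Lagrange interpolation from points $x_j$ at which $R$ is small.

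Fix $\varepsilon\in(0,1/3)$, and put $g=x_*+\varepsilon$ and $B=b(\varepsilon k)$. Then $2B\le n^{0.7a}$. A small number $h>0$ will be fixed at the end. The constants $c,C$ may depend on $\varepsilon$ but not on $h$.

*Step 1: the intended distribution of the nodes.* Define a measure on $[g,B]$ by
$$\nu=(1-\varepsilon)\int_{\varepsilon k}^{(1+4\varepsilon)k}\omega_{g,b(t)}\,\mathrm dt+\varepsilon T\int_{2g}^Bs^{-\eta}\,\omega_{g,s}\,\mathrm ds.$$
Its mass is at least $(1+\varepsilon)k$. Put $\chi(u)=u/\sqrt{u^2-g^2}$.

The first term has density at most $(1-\varepsilon)\chi\mu'$. This density is also at most $CT\chi$. For $u\le b(3k)/2$ this follows directly, and for larger $u$ it follows from $\mu'(u)\le CT$. The second term has density at most $CTu^{-\eta}\chi(u)$, while $\mu'\ge cT$ on $[g,B]$. Hence
$$\nu'\le CT\chi,\qquad\nu'(u)\le(1-\varepsilon/2)\mu'(u)\quad\text{for }u\ge n^{1/10}.\tag{9}$$

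Let $U(x)=\int\log|1-x^2/u^2|\,\mathrm d\nu(u)$. By (7), and since $b(3k)\to\infty$, the first term of $\nu$ contributes at least $-(1+4\varepsilon)^{1+a}gT$. In the second term, $\omega_{g,s}$ contributes at least $\log3$ when $s\le x/2$. For the other $s$ we use (7), whose right side is integrable against $s^{-\eta}\mathrm ds$ on $[2g,\infty)$. Thus, for $g\le x\le2B$,
$$U(x)\ge-\Theta T+\tfrac12\varepsilon Tx^{1-\eta},\qquad\Theta=(1+4\varepsilon)^{1+a}g+C_0\varepsilon,\tag{10}$$
where $C_0$ depends only on $\alpha$ and $\delta$.

*Step 2: points at which $R$ is small.* Call $x_j\in(g,2B]$ *good* if $|R(x_j)|\le\rho_k(Tx_j)^{10}$, and *bad* otherwise. By Hölder's inequality and Lemma 2(v), whp,
$$\sum_{x_j\le2B}|R(x_j)|^{2/5}\le\Bigl(\sum_jw_j^2R(x_j)^2\Bigr)^{1/5}\Bigl(\sum_{x_j\le2B}|w_j|^{-1/2}\Bigr)^{4/5}\le Tn\rho_k^{2/5}.$$
So, for every $u\ge g$, at most $nT^{-3}u^{-4}$ bad points exceed $u$.

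Put $e_0=g$ and $e_{i+1}=e_i+he_i^{1-2\eta}$, and consider the blocks $I_i=(e_i,e_{i+1}]$ with $e_i<B$. If $e_i$ exceeds a constant depending on $h$ and $\varepsilon$, then $I_i$ contains at least $(1-\varepsilon/8)\mu(I_i)$ points, by Lemma 2(i). Lemma 2(iv) applies to the finitely many other blocks. The bad points form a uniformly vanishing fraction of each block. We conclude that, whp:

- every block contains at least $cn|I_i|e_i^{-3}$ good points;
- every block with $e_i>n^{1/10}$ contains at least $(1-\varepsilon/4)\mu(I_i)$ good points.

*Step 3: choice of the nodes.* Put $D=10(5+a)$ and $d(u)=hu^{-D}/T$. Go through the good points from left to right. Keep the current point $u$, discard those in $(u,u+d(u))$, and move to the next remaining point. We claim that, for small $h$, each block keeps at least $\nu(I_i)+1$ points.

By (9) and $|I_i|\ge ch$,
$$\nu(I_i)\le CT\bigl(|I_i|+\sqrt{|I_i|}\bigr)\le CT|I_i|/\sqrt h.\tag{11}$$
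Suppose first that $e_i\le n^{1/10}$. By Lemma 2(ii), an interval $[u,u+d(u))$ that meets $I_i$ contains at most $C(ne_id(e_i)+\sqrt n)$ points. The number of points kept in $I_i$ is therefore at least
$$c|I_i|\min\{Te_i^{D-4}/h,\ \sqrt n\,e_i^{-3}\}-1\ge cT|I_i|/h-1.$$
For small $h$ this exceeds $\nu(I_i)+1$, by (11).

Suppose next that $e_i>n^{1/10}$. By the gap bound in Lemma 2(ii), nothing in $I_i$ is discarded. The claim follows from Step 2 and (9), because $\mu(I_i)\ge chnB^{-1/a-2\eta}\to\infty$.

Let $F(u)=\nu([g,u])$. Select $\lfloor F(e_{i+1})\rfloor-\lfloor F(e_i)\rfloor$ kept points from each block, and call the resulting set $\Lambda$. It has at least $k+1$ elements. By (11), for all $u\ge g$,
$$\bigl|\#(\Lambda\cap[g,u])-F(u)\bigr|\le C\sqrt h\,Tu^{1-2\eta}.\tag{12}$$

*Step 4: interpolation.* Since $\deg r\le k$,
$$1=\sum_{z\in\Lambda}R(z)L_z,\qquad L_z=\prod_{u\in\Lambda\setminus\{z\}}\Bigl(1-\frac{z^2}{u^2}\Bigr)^{-1}.\tag{13}$$
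Fix $z\in\Lambda$ and put $s=h^2z^{-D}$, which is at most $z/2$ for small $h$. Define
$$f(u)=\log\frac{\max(|u-z|,s)\,(u+z)}{u^2}.$$
Then $f(z)\le0$, $f(\infty)=0$ and $\int f\,\mathrm d\nu\ge U(z)$. The nodes within distance $s$ of $z$ are at least $d(2z)$ apart. Hence
$$\sum_{u\in\Lambda,\ 0<|u-z|<s}\log\frac s{|u-z|}\le\frac{2s}{d(2z)}\le ChT,$$
and consequently $-\log|L_z|\ge\sum_{u\in\Lambda}f(u)-ChT$.

For $u\le2z$ we have $|f'(u)|\le C/u+\mathbf 1_{\{|u-z|>s\}}/|u-z|$. For $u>2z$ we have $|f'(u)|\le Cz^2/u^3$. Integration by parts and (12) give
$$\Bigl|\sum_{u\in\Lambda}f(u)-\int f\,\mathrm d\nu\Bigr|\le C\sqrt h\,Tz^{1-2\eta}\Bigl(1+\log\frac zs\Bigr)\le C\sqrt h\log(1/h)\,Tz^{1-\eta}.$$
Now fix $h$ so small that Step 3 applies and the two error terms together are at most $\varepsilon Tz^{1-\eta}/4$. By (10),
$$|L_z|\le\exp\bigl(\Theta T-\varepsilon Tz^{1-\eta}/4\bigr).$$
All nodes are good, and at most $CTu$ of them lie below $u$. Since $T\to\infty$, (13) yields
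$$1\le\rho_k\,\mathrm e^{\Theta T}\sum_{z\in\Lambda}(Tz)^{10}\mathrm e^{-\varepsilon Tz^{1-\eta}/4}\le\rho_k\,\mathrm e^{\Theta T}.$$
As $\varepsilon\to0$ we have $\Theta\to x_*$, which gives the lower bound. ∎

### A.5. Proofs of Theorem 2 and its corollaries

*Proof of Theorem 2.* Fix $t>0$ and take $k=\lfloor tk_n^*\rfloor$. By Proposition 1,
$$\rho_k^2=(\log n)^{-t^{1+a}+o_P(1)}.$$
If $t<1$, then $\rho_k^2\log(n/k)\to\infty$ in probability, because $\log(n/k)\ge c\log n$. By Theorem 1(a), whp the sample is not separable. If $t>1$, then $\rho_k^2\log n\to0$ in probability. Apply Theorem 1(b), without (AP) and with the dimension bound $\dim\hat E_k\ge1$. Whp the sample is completely separable. Monotonicity in $k$ finishes the proof. ∎

Corollary 2.1 is the case $\lambda_j=\pi^{-2}(j-1/2)^{-2}$ or $\lambda_j=\pi^{-2}j^{-2}$.

*Proof of Corollary 2.2.* Existence follows from Theorem 2, and $\rho_k\to0$ in probability by Proposition 1. The logistic loss is 1-Lipschitz. Using $t$ times the least squares fit as a competitor gives
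$$M_n(\hat\theta)\le\log(1+\mathrm e^{-t})+t\rho_k\qquad(t>0).$$
So $M_n(\hat\theta)\to0$, and Jensen's inequality gives $|\mathbf X\hat\theta|/\sqrt n\to\infty$, both in probability.

Write $\hat\theta=\mathbf X^*u$. Then
$$\mathbf X\hat\theta=\sum_j\lambda_j(Z_j^\top u)Z_j,\qquad S^2:=\langle\hat\theta,\Sigma\hat\theta\rangle=\sum_j\lambda_j^2(Z_j^\top u)^2.$$
Split the first sum at $j=2n$. By (F1), whp,
$$|\mathbf X\hat\theta|\le C\sqrt n\,S+Cn^{1-\alpha}|u|,\qquad S\ge cn^{1/2-\alpha}|u|.$$
Hence $S\ge c|\mathbf X\hat\theta|/\sqrt n\to\infty$. Given the sample, $\langle\hat\theta,X\rangle$ is $N(0,S^2)$, and the claim follows. ∎

### A.6. Proof of Theorem 3

Let $\Sigma$ have the eigenvalue $2^{-l}/d_l$ with multiplicity $d_l$, for $l\ge1$. We choose $1=d_1<d_2<\cdots$ inductively.

Given $d_1,\dots,d_l$, put $D_l=d_1+\dots+d_l$ and choose $n=n_l\ge l$ with $k_n>D_l$. Write the Gram matrix as $H_0+H_1$, where $H_0$ comes from the first $D_l$ coordinates. The matrix $H_0+2^{-l}I$ is positive definite and has at most $D_l+1$ distinct eigenvalues. So it is annihilated by a polynomial $r$, depending on $H_0$, with $r(0)=1$ and $\deg r\le k_n$.

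Whatever the later multiplicities are, a second moment computation gives
$$\mathsf E\|H_1-2^{-l}I\|^2\le n^2/d_{l+1}.$$
The law of $H_0$ does not depend on them. By continuity, we can choose $d_{l+1}$ so large that $\|r(H_0+H_1)\|<n^{-1/2}$ with probability at least $1-1/l$. On this event, for any labels, the vector $v=y-r(H_0+H_1)y$ belongs to $V_{k_n}$ and satisfies $|v-y|<1$. It therefore separates the sample completely. Thus $q_{k_{n_l}n_l}\ge1-1/l$ for every $\theta_0$. ∎

## References

Albert, A., Anderson, J.A., 1984. On the existence of maximum likelihood estimates in logistic regression models. Biometrika 71, 1–10.

Axelsson, O., Lindskog, G., 1986. On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. 48, 499–523.

Babii, A., Carrasco, M., Tsafack, I., 2024. Functional partial least-squares: adaptive estimation and inference. arXiv:2402.11134.

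Beckermann, B., Kuijlaars, A.B.J., 2001. Superlinear convergence of conjugate gradients. SIAM J. Numer. Anal. 39, 300–329.

Bercovici, H., Pata, V., 1999. Stable laws and domains of attraction in free probability theory (with an appendix by P. Biane). Ann. of Math. 149, 1023–1060.

Blanchard, G., Krämer, N., 2010. Kernel partial least squares is universally consistent. In: Proc. AISTATS. arXiv:0902.4380.

Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K., 1989. Learnability and the Vapnik–Chervonenkis dimension. J. ACM 36, 929–965.

Candès, E.J., Sur, P., 2020. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Ann. Statist. 48, 27–42.

Chardon, H., Lerasle, M., Mourtada, J., 2024. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Cover, T.M., 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. 14, 326–334.

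Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, pp. 317–366.

Delaigle, A., Hall, P., 2012. Methodology and theory for partial least squares applied to functional data. Ann. Statist. 40, 322–352.

Ding, B., Gentleman, R., 2005. Classification using generalized partial least squares. J. Comput. Graph. Statist. 14, 280–298.

Erdős, L., Schlein, B., Yau, H.-T., 2009. Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. Ann. Probab. 37, 815–852. (The proof of Lemma 2(ii) adapts their bound on the density of states.)

Escabias, M., Aguilera, A.M., Valderrama, M.J., 2007. Functional PLS logit regression model. Comput. Statist. Data Anal. 51, 4891–4902.

Fort, G., Lambert-Lacroix, S., 2005. Classification using partial least squares with penalized logistic regression. Bioinformatics 21, 1104–1111.

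Gordon, Y., 1985. Some inequalities for Gaussian processes and applications. Israel J. Math. 50, 265–289.

Gordon, Y., 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Lecture Notes in Math., Vol. 1317. Springer, pp. 84–106.

Hanke, M., 1995. Conjugate Gradient Type Methods for Ill-Posed Problems. Longman.

Helland, I.S., 1988. On the structure of partial least squares regression. Comm. Statist. Simulation Comput. 17, 581–607.

Hucker, L., Reiß, M., 2024. Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.

Kazakevičiūtė, A., Olivo, M., 2017. Point separation in logistic regression on Hilbert space-valued variables. Statist. Probab. Lett. 128, 84–88.

Kazakevičiūtė, A., Olivo, M., 2018. Consistency of logistic classifier in abstract Hilbert spaces. Electron. J. Stat. 12, 4487–4516.

Kuchelmeister, F., 2024. On the probability of linear separability through intrinsic volumes. arXiv:2404.12889.

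Nguyen, D.V., Rocke, D.M., 2002. Tumor classification by partial least squares using microarray gene expression data. Bioinformatics 18, 39–50.

Nguyen, H., Tao, T., Vu, V., 2017. Random matrices: tail bounds for gaps between eigenvalues. Probab. Theory Related Fields 167, 777–816. (The gap bound in Lemma 2(ii) follows their use of eigenvectors of minors.)

Plan, Y., Vershynin, R., 2013. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. IEEE Trans. Inform. Theory 59, 482–494.

Silverstein, J.W., Bai, Z.D., 1995. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. J. Multivariate Anal. 54, 175–192.

Tang, W., Ye, Y., 2020. The existence of maximum likelihood estimate in high-dimensional binary response generalized linear models. Electron. J. Stat. 14. arXiv:1908.06208.

Thrampoulidis, C., Oymak, S., Hassibi, B., 2015. Regularized linear regression: a precise analysis of the estimation error. In: Proc. COLT, pp. 1683–1709.

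Westerhuis, J.A., et al., 2008. Assessment of PLSDA cross validation. Metabolomics 4, 81–89.
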